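# Weighted and split chorded cycle facets of the clique partitioning polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Irmai, Naumann and Andres determined which $q$-chorded $k$-cycle inequalities induce facets of the clique partitioning polytope. We extend their characterization to arbitrary chords and arbitrary real weights: a facet-inducing inequality with at most two positive coefficients at every node is a nonnegativity inequality, a triangle inequality, or one of their chorded cycle inequalities. We also construct three infinite classes of facets by splitting a node of a chorded cycle. With these, we write every $q$-chorded $k$-cycle inequality explicitly as a nonnegative combination of facet-inducing inequalities, unless $(k,q)$ is a multiple of $(3w+1,w)$ for an odd $w\ge5$.

## 1 Introduction

The *clique partitioning problem* asks for a partition of the nodes of an edge-weighted complete graph that maximizes the total weight of the edges inside the parts. Cutting plane algorithms for it [12] rely on facets of the *clique partitioning polytope* [13]. Müller and Schulz [16] introduced the $q$-chorded $k$-cycle inequalities for this polytope, which have coefficient $1$ on a cycle of length $k$ and $-1$ on its chords of length $q$. Irmai, Naumann and Andres [14] found the pairs $(k,q)$ that give facets (Theorem 2). For the other pairs, they point out in their conclusion that the induced faces lie in unknown facets.

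In this article, we strengthen their theorem in two ways. First, we drop every assumption on the chords and the weights. Theorem 3 lists all facets whose positive coefficients form a graph of maximum degree at most two. It shows that no new facet can be obtained by choosing other chords or weights.

Second, we construct facets that do lie beyond this list (Theorem 4), and we show that they account for the chorded cycle inequalities that are not facet-inducing (Theorem 5). This second result is explicit except for the multiples of $(3w+1,w)$ with $w\ge5$ odd. For those, we determine the form of the facets needed, but not their coefficients.

## 2 Related Work

Known classes of facets include the 2-partition and 2-chorded cycle inequalities [13], wheel inequalities [7], clique-web inequalities [9], and the classes in [15, 17]. Oosten et al. [17] classify the facets with right-hand side 1 or 2. Our classification restricts the positive support instead and leaves the right-hand side free.

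The closest work is [14], which generalizes the cases $q=2$ [13] and $q=\frac{k-1}2$ [1]. We use its main theorem, and our Lemma 3 builds on the identities in its proof. The case of paths in Theorem 3 is close to the description of lifted multicut polytopes of paths in [1].

Three further ideas come from elsewhere. Slicing a circular-ones system by the sum of its variables goes back to [4] and is central to [10, 11]; Lemma 1 is an elementary form of the integer decomposition in [11]. The last step in the proof of Theorem 3 is a regularity argument of the kind given by Bridges and Ryser [5]. Node splitting is an established source of facets of the cut polytope [3] and the multicut dominant [6]. Here, splitting alone does not give a facet, and correction terms are needed.

## 3 Preliminaries

A partition of $\{0,\dots,n-1\}$ *joins* an edge $\{u,v\}$ if $u$ and $v$ lie in the same set, and *cuts* it otherwise. We identify the partition with the vector $x$ that has $x_{uv}=1$ on joined edges and $x_{uv}=0$ on cut edges. The polytope $\mathrm{CP}_n$ is the convex hull of these vectors. We write $y_e=1-x_e$, $[u,v]=\{u,u+1,\dots,v\}$ and $\xi_+=\max\{\xi,0\}$.

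The polytope is full-dimensional, and for $n\ge3$ the *nonnegativity* and *triangle inequalities*
$$x_e\ge0,\qquad y_{uv}+y_{vu'}-y_{uu'}\ge0$$
induce facets [13]. A partition satisfies this triangle inequality strictly if and only if it cuts both $\{u,v\}$ and $\{v,u'\}$.

A partition is *tight* for a valid inequality if it satisfies it with equality. Full-dimensionality gives the usual criterion.

**(F)** A valid inequality $I\ge0$, with $I$ affine and nonconstant, induces a facet if and only if every affine function that vanishes on all tight partitions is a multiple of $I$.

**Theorem 1** (Zero lifting [2, 8, 9]). *An inequality that induces a facet of $\mathrm{CP}_k$, $k\ge3$, induces a facet of $\mathrm{CP}_n$ for all $n\ge k$.*

The converse follows from (F), so the number of nodes need not be specified. For $2\le q\le k/2$, the *$q$-chorded $k$-cycle inequality* is
$$C_{k,q}:=\sum_{i\in\mathbb Z_k}\bigl(y_{i,i+1}+x_{i,i+q}\bigr)-\lceil k/q\rceil\ \ge\ 0 .$$
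It is valid [16].

**Theorem 2** ([14]). *The inequality $C_{k,q}\ge0$ induces a facet if and only if*

(i) *$k\equiv1 \pmod q$, and*

(ii) *if $k=3q+1$, then $q=3$ or $q$ is even.*

## 4 Weighted chorded cycle inequalities

**Definition 1.** The *positive graph* of an inequality $a^\top x\le\alpha$ has the edge set $E^+=\{e: a_e>0\}$. The edges in $E^-=\{f:a_f<0\}$ are the *chords* of the inequality.

**Lemma 1.** *Let $K_1,\dots,K_s$ be edge sets of a path or a cycle. For a cycle, suppose that their mean size is an integer $N$. Then there are edge sets $L_1,\dots,L_s$, all of size $N$ in the case of a cycle, with the following property. For every subpath $A$, the numbers $|L_j\cap A|$ differ by at most one and have the same sum as the numbers $|K_j\cap A|$.*

The proof is given in Appendix A.1.

**Theorem 3.** *Let $n\ge3$. An inequality whose positive graph has maximum degree at most two induces a facet of $\mathrm{CP}_n$ if and only if, up to a positive factor and a renumbering of the nodes, it is a nonnegativity inequality, a triangle inequality, or a $q$-chorded $k$-cycle inequality satisfying (i) and (ii).*

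*Proof.* **Sufficiency.** This follows from the results quoted in Section 3.

**Necessity.** Let $a^\top x\le\alpha$ be such a facet-inducing inequality, and suppose it is not a multiple of a nonnegativity or triangle inequality. With $b_f=-a_f$, write it as
$$\operatorname{cost}(x):=\sum_{e\in E^+}a_ey_e+\sum_{f\in E^-}b_fx_f\ \ge\ \gamma .$$
No facet contains another. Hence:

- **(N)** Every edge is joined by some tight partition.
- **(T)** Any two adjacent edges are both cut by some tight partition.

There is at least one chord. Otherwise no tight partition would cut an edge of $E^+$, contrary to (T).

**The positive graph is a cycle.** Split every set of a partition into its connected components in the positive graph. This preserves $x$ on $E^+$ and does not increase it on $E^-$. A tight partition therefore stays tight and keeps its values on $E^+\cup E^-$. By (N), both ends of each chord lie in one component of the positive graph.

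The cost is thus a sum over these components, and a tight partition minimizes each summand. By (F), only one component has edges. It is a path or a cycle $G$, and we disregard all other nodes.

We describe a partition of $G$ into connected sets by its set $K\subseteq E^+$ of cut edges. All sets $K$ occur, except those of size one if $G$ is a cycle. An *arc* is the edge set of a path in $G$ between the ends of a chord $f$, and we put $b_A=b_f$ for each arc $A$ of $f$. If $G$ is a path or $|K|\ge2$, then
$$\operatorname{cost}(K)=\sum_{e\in K}a_e+\sum_{A}b_A\,(1-|K\cap A|)_+ . \tag{1}$$
By (N), every chord has an arc that some tight set *misses*, that is, does not intersect. Every arc has at least two edges. So by (T), every arc is met at least twice by some tight set.

If $G$ is a cycle, then $K=\emptyset$ is not tight. To see this, let $g(U)$ be the sum of the signed coefficients $a_{uv}$ with $u\in U$, $v\notin U$. A partition $\Pi$ costs $\frac12\sum_{U\in\Pi}g(U)$ more than the partition with one set. If the latter were tight, then $g$ would be nonnegative and would vanish on every set of every tight partition. By (T), $g(\{v\})=0$ for all nodes $v$ of $G$. But then $g(\{u,v\})=-2a_{uv}<0$ for $\{u,v\}\in E^+$, a contradiction.

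Thus (1) applies to all tight sets. We claim:

- **(D)** Let $K_1,\dots,K_s$ be tight, with integer mean size if $G$ is a cycle. Then no arc is missed by one of them and met at least twice by another.

Indeed, the sets $L_j$ of Lemma 1 use every edge as often as the $K_j$ do, and for every arc $A$,
$$\sum_j(1-|L_j\cap A|)_+=\Bigl(s-\sum_j|K_j\cap A|\Bigr)_+\le\sum_j(1-|K_j\cap A|)_+ .$$
If (D) failed at $A$, this inequality would be strict, and some $L_j$ would cost less than $\gamma$.

We have seen that there are tight sets $K,K'$ and an arc that $K$ misses and $K'$ meets at least twice. By (D), $G$ is a cycle and $|K|\ne|K'|$. Let $k$ be the length of $G$.

**Tight sets have two consecutive sizes.** Let $m\ge2$ be the least size of a tight set, and suppose that some tight set has size at least $m+2$. Add copies of it to $K,K'$ until the mean size is at least $m+1$. Then add tight sets of size $m$ until the mean is exactly $m+1$. This contradicts (D). So the sizes are $m$ and $m+1$.

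For $N\in\{m,m+1\}$, let $\mathcal K_N$ be the family of tight sets of size $N$, and let $\mathcal A_N$ be the set of arcs missed by some member of $\mathcal K_N$. By (D), each member of $\mathcal K_N$ meets each arc in $\mathcal A_N$ at most once. Hence, on $\mathcal K_N$,
$$x_f=\sum_{A\in\mathcal A_N,\ A\text{ an arc of }f}\Bigl(1-\sum_{e\in A}y_e\Bigr)\qquad(f\in E^-). \tag{2}$$

**Every node has exactly two chords.** Restrict all vectors to the coordinates in $E^+\cup E^-$. By (F), there are $k+|E^-|$ affinely independent tight vectors. By (2) and the equation $\sum_{e\in E^+}y_e=N$, at most $k$ of them come from each $\mathcal K_N$. Therefore $|E^-|\le k$.

Let $v$ be a node with cycle edges $e,e'$, and take a tight set $K\ni e,e'$.

- **(α)** If $|K|\ge3$, the sets $U,U'$ that are adjacent to $\{v\}$ across $e,e'$ are distinct. Compare $K$ with $K\setminus\{e\}$ and $K\setminus\{e'\}$. The chords from $v$ to $U$ have total weight at least $a_e$, and those to $U'$ have total weight at least $a_{e'}$.
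- **(β)** If $|K|=2$, the chords at $v$ have total weight greater than $a_e+a_{e'}$, because $\emptyset$ is not tight. There is more than one such chord. Otherwise, any partition that joins the single chord could be improved by isolating $v$, contrary to (N).

In both cases $v$ has at least two chords. It follows that $|E^-|=k$ and that every node has exactly two chords. Moreover, the bound $k$ above is attained for both $N$. So the vectors $(y_e)_{e\in E^+}$ of $\mathcal K_N$ affinely span the hyperplane $\sum_e y_e=N$.

**All weights are equal.** Substitute (2) into $\operatorname{cost}=\gamma$. The resulting equation holds on this entire hyperplane. Hence there is a number $\lambda_N$ with
$$a_e=\lambda_N+\sum_{A\in\mathcal A_N,\,A\ni e}b_A\quad(e\in E^+),\qquad \gamma=N\lambda_N+\sum_{A\in\mathcal A_N}b_A . \tag{3}$$
Put $\lambda=\lambda_{m+1}$. Inserting (3) for $N=m+1$ into (1) shows that every $K\in\mathcal K_m$ satisfies
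$$\lambda=\sum_{A\in\mathcal A_{m+1}}b_A\,(|K\cap A|-1)_+\;+\sum_{A\notin\mathcal A_{m+1}}b_A\,(1-|K\cap A|)_+ . \tag{4}$$
Every chord $f$ has an arc $A\in\mathcal A_m\cup\mathcal A_{m+1}$. If $A\in\mathcal A_{m+1}$, a tight set that meets $A$ at least twice must lie in $\mathcal K_m$. If $A\notin\mathcal A_{m+1}$, some member of $\mathcal K_m$ misses $A$. Either way, (4) gives $\lambda\ge b_f$. Together with (3),
$$a_e\ge\lambda\ge b_f\qquad\text{for all } e\in E^+,\ f\in E^- .$$

This rules out (β). So (α) holds at every node, and its two chords can be named $f,f'$ so that $b_f\ge a_e$ and $b_{f'}\ge a_{e'}$. Consequently all weights equal $\lambda$, and we scale them to $1$. Now (3) gives $\mathcal A_{m+1}=\emptyset$ and $\gamma=m+1$.

**All chords have the same length.** A member of $\mathcal K_m$ that misses one arc of a chord meets the other $m\ge2$ times. So each chord has exactly one arc in $\mathcal A_m$, and $|\mathcal A_m|=k$. By (3) for $N=m$, every edge lies in exactly $q:=1-\lambda_m$ of these arcs, and $m+1=m(1-q)+k$. That is, $k=mq+1$.

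For each $A\in\mathcal A_m$, choose $K_A\in\mathcal K_m$ that misses $A$. Since $K_A$ costs $m+1$, it meets every other arc of $\mathcal A_m$ exactly once. Let the rows of $M$ be the incidence vectors of these arcs, and let the columns of $B$ be those of the sets $K_A$. With $J$ the all-ones matrix,
$$MB=J-\mathrm{Id},\qquad \mathbf 1^\top M=q\mathbf 1^\top,\qquad \mathbf 1^\top B=m\mathbf 1^\top .$$
Thus $M^{-1}=B\bigl(\frac1{k-1}J-\mathrm{Id}\bigr)$, and multiplying by $M$ on the right gives
$$BM=\tfrac1m(B\mathbf 1)\mathbf 1^\top-\mathrm{Id}.$$
The diagonal of $BM$ is nonnegative, so every entry of $B\mathbf 1$ is at least $m$. These entries sum to $km$. Hence $B\mathbf 1=m\mathbf 1$ and $M\mathbf 1=\frac1mMB\mathbf 1=q\mathbf 1$.

So $\mathcal A_m$ consists of all $k$ subpaths of length $q$, where $2\le q<k/2$. The inequality is $C_{k,q}\ge0$, and Theorem 2 completes the proof. ∎

**Remark 1.** The degree bound cannot be raised to three, since $x_{01}+x_{02}+x_{03}-x_{12}-x_{13}-x_{23}\le1$ induces a facet [13].

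## 5 Split chorded cycle inequalities

Let $m,w\ge2$ and $t=mw+1$. On the nodes $0,\dots,t$, consider the chords
$$F=\bigl\{\{i,i+w\}:0\le i\le t-w\bigr\}\cup\bigl\{\{i,i+t-w\}:1\le i\le w-1\bigr\}$$
and the function
$$S=y_{t,0}+\sum_{i=0}^{t-1}y_{i,i+1}+\sum_{f\in F}x_f-(m+1).$$
Identifying $t$ with $0$ turns $S$ into $C_{t,w}$. The reflection $u\mapsto t-u$ preserves $S$.

By Theorem 3, $S\ge0$ does not induce a facet, because node $0$ has only one chord. We therefore add correction terms. With the convention $x_{uu}=1$, put
$$\psi_u=x_{t,u}-x_{0,u}\quad(0\le u\le t),\qquad \Delta_j=\psi_{jw+1}-\psi_{jw}\quad(0\le j\le m).$$
If a partition joins $0$ and $t$, then $\psi=0$. Otherwise, $\psi$ is $1$ on the set containing $t$, $-1$ on the set containing $0$, and $0$ elsewhere. Note that $\Delta_0=y_{t,0}+y_{0,1}-y_{t,1}$ is the left-hand side of a triangle inequality.

**Definition 2.** The *split chorded cycle inequalities* are $P\ge0$ and $Q\ge0$ for $m\ge3$, and $R\ge0$ for $m=2$, where
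$$P=2S-\Delta_0-\sum_{j=1}^m\Delta_j,\qquad Q=2S-\Delta_0+\sum_{j=1}^m\Delta_j,\qquad R=S+\Delta_1+\Delta_2-\psi_w .$$

For example, for $m=w=2$ the inequality $R\ge0$ reads
$$x_{01}+x_{12}+x_{23}+x_{34}+x_{03}+2(x_{05}+x_{25}+x_{45})-x_{04}-x_{13}-x_{14}-x_{24}-2x_{35}-3x_{02}\le4 .$$

**Lemma 2.** *The split chorded cycle inequalities are valid, and every partition with $S=0$ is tight for them.*

The next lemma covers the case in which $C_{t,w}\ge0$ violates (ii). For $k=3q+1$, call the edges $\{u,u+\ell\}$ with $u\in\mathbb Z_k$ and $q<\ell\le2q$ *long*. Call a linear function $D=\sum_e d_ex_e$ *alternating* if it involves only long edges, changes sign under the rotation $u\mapsto u+1$, and satisfies $\sum_u d_{0u}=0$.

**Lemma 3.** *Let $q\ge3$ be odd and $k=3q+1$. An affine function vanishes on the face induced by $C_{k,q}\ge0$ if and only if it equals $\lambda C_{k,q}+D$ with $\lambda\in\mathbb R$ and $D$ alternating. An alternating function with $d_{0u}=0$ for all $u\in[q+2,2q-1]$ is zero.*

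The proofs of these lemmas are given in Appendices A.2 and A.3.

**Theorem 4.** *For all $m,w\ge2$, the split chorded cycle inequalities induce facets of the clique partitioning polytope.*

*Proof.* Let $I$ be one of $P,Q,R$. Let $H$ be an affine function, with coefficients $c_{uv}$, that vanishes on all partitions of $[0,t]$ that are tight for $I$. By (F) and Theorem 1, it suffices to show that $H$ is a multiple of $I$.

For $p\in[2,w]$ and $i\in[1,m-1]$, divide $[0,t]$ into consecutive intervals of sizes
$$p,\ \underbrace{w,\dots,w}_{i-1},\ w+2-p,\ \underbrace{w,\dots,w}_{m-i}\,. \tag{5}$$
This partition has $S=0$. The interval listed with size $w+2-p$ is $U_{i,p}=[(i-1)w+p,\,iw+1]$.

All chords from the first interval end in $[w,w+p-1]$ or in the last interval. So for $i\ge2$, merging the first interval with $U_{i,p}$ preserves $S=0$. By Lemma 2, all these partitions and their reflections are tight.

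**Partitions that join $0$ and $t$.** These correspond to the partitions of $\mathbb Z_t$. On them, $I$ is a positive multiple of $C_{t,w}$. The function $H$ becomes a function $H'$ that vanishes on the face induced by $C_{t,w}\ge0$ and has coefficient $c_{0u}+c_{tu}$ on $\{0,u\}$. We claim that $H'$ is a multiple of $C_{t,w}$. This follows from Theorem 2 unless $m=3$ and $w\ge5$ is odd.

In that case, take (5) with $i=2$, with and without the merger. Moving node $0$ to the last interval preserves $S=0$ in both partitions. Comparing the four partitions gives
$$\sum_{u\in U_{2,p}}c_{0u}=0\qquad(p\in[2,w]).$$
Hence $c_{0u}=0$ for $u\in[w+2,2w-1]$. The reflected partitions give $c_{tu}=0$ for the same $u$. Lemma 3 now proves the claim.

After subtracting a multiple of $I$, we may assume $H'=0$. Since $\mathrm{CP}_t$ is full-dimensional, this means that
$$H=\sum_{u=1}^t\varphi_u\psi_u$$
for some numbers $\varphi_u$. It remains to show that they all vanish.

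**Partitions with $S=0$ that separate $0$ and $t$.** Varying $p$ in (5) with $i=1$, and reflecting, gives
$$\varphi_u=0\quad\text{for }u\in[2,w-1]\cup[t-w+1,t-2],\qquad \varphi_1=\varphi_{mw}+\varphi_t .$$
For $i\in[2,m-1]$, the merger shows that $\varphi$ sums to zero on $U_{i,p}$ for every $p$, and likewise on the reflection of $U_{i,p}$. Hence $\varphi$ vanishes outside the nodes of the form $jw$ or $jw+1$.

Taking $p=w$ gives $\varphi_{jw}+\varphi_{jw+1}=0$ for $j\in[2,m-1]\cup[1,m-2]$. For $m\ge3$, this range is $[1,m-1]$. Since $\psi_0=-\psi_t$, we obtain numbers $\eta_j$ with
$$H=\sum_{j=0}^m\eta_j\Delta_j\qquad\text{if } m\ge3 .$$

**Partitions with $S=1$.** Let $W_j=[(j-1)w+1,jw]$ for $j\in[1,m]$. For $a\ne b$, obtain $\Pi(a,b)$ from these $m$ sets by adding $0$ to $W_a$ and $t$ to $W_b$. In either or both positions we allow the symbol $*$, meaning that the node forms a set of its own.

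All these partitions have $S=1$. This is clear for $\Pi(*,*)$. Adding $0$ to $W_1$, or $t$ to $W_m$, trades one cut edge for one joined chord, and the other additions do not affect $S$. At $\Pi(a,b)$, any numbers $\eta_j$ satisfy
$$\sum_{j=0}^m\eta_j\Delta_j=\eta_0+\eta_m+(\eta_a-\eta_{a-1})-(\eta_b-\eta_{b-1}), \tag{6}$$
where a bracket with index $*$ is omitted. In particular, $\sum_j\Delta_j=2$.

**The case $I=P$.** Every $\Pi(a,b)$ is tight. By (6), the partitions $\Pi(*,*)$ and $\Pi(a,*)$ give $\eta_0+\eta_m=0$ and $\eta_a=\eta_{a-1}$ for all $a$. Thus $H=0$.

**The case $I=Q$.** The partitions $\Pi(a,1)$ have $\Delta_0=2$ and are tight. By (6), they give $\eta_1=\dots=\eta_m$ and $\eta_0=0$. Now take the partition with the sets
$$[0,w-1]\cup\{t-w\},\qquad \{w\}\cup[t-w+1,t],\qquad W_2,\dots,W_{m-1}.$$
It cuts $m+2$ cycle edges and joins no chord, so $S=1$. It has $\Delta_1=\Delta_{m-1}=-1$, and all other $\Delta_j$ vanish. It is therefore tight and gives $\eta_1=0$. Thus $H=0$.

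**The case $I=R$.** Here $H$ involves only $\psi_1,\psi_w,\psi_{w+1},\psi_{2w},\psi_t$. The following partitions are tight.

| Partition | $S$ | $(\psi_1,\psi_w,\psi_{w+1},\psi_{2w},\psi_t)$ |
|---|---|---|
| (5) | 0 | $(-1,0,0,1,1)$ |
| $\Pi(2,1)$ | 1 | $(1,1,-1,-1,1)$ |
| $\Pi(*,1)$ | 1 | $(1,1,0,0,1)$ |
| $[0,w-1],\ \{w,t\},\ W_2$ | 1 | $(-1,1,0,0,1)$ |
| $\{0,w+1\},\ W_1,\ [w+2,t]$ | 1 | $(0,0,-1,1,1)$ |

Rows 3 and 4 give $\varphi_1=0$. Rows 1 and 5 then give $\varphi_{w+1}=0$, and rows 2 and 3 give $\varphi_{2w}=0$. Finally, rows 1 and 3 give $\varphi_t=\varphi_w=0$. ∎

We now return to the chorded cycle inequalities. Write $I\succeq I'$ if $I-I'$ is a sum of left-hand sides of nonnegativity and triangle inequalities. For $m=2$, let $S'$ and $S''$ be the copies of $C_{t,w}$ on the cycles $1,\dots,t$ and $0,\dots,t-1$. Both induce facets by Theorem 2.

**Theorem 5.** *Let $2\le q\le k/2$ and $k=mq+r$ with $0\le r<q$.*

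(a) *If $r=0$, then $C_{k,q}\succeq0$.*

(b) *If $r$ divides $q$, then $C_{k,q}\succeq C_{k/r,\,q/r}$, the latter taken on the nodes $0,r,2r,\dots$*

(c) *Otherwise, let $w=\lceil q/r\rceil$, and place each node $jw-s\in[0,t]$, $0\le s<w$, on the node $jq-sr$. Then*
$$4C_{k,q}\succeq P+Q\quad(m\ge3),\qquad 4C_{k,q}\succeq R+2S'+S''\quad(m=2).$$

(d) *If $k=3q+1$ with $q\ge5$ odd, then every facet that contains the face $C_{k,q}=0$ is induced by an inequality $C_{k,q}+D\ge0$ with $D\ne0$ alternating. The inequality $C_{k,q}-D\ge0$ then induces a facet as well.*

*Unless $(k,q)$ is a multiple of $(3w+1,w)$ with $w\ge5$ odd, (a)–(c) express $C_{k,q}\ge0$ as a positive combination of facet-inducing inequalities. Each of these facets contains the face $C_{k,q}=0$.*

*Proof.* A path can be replaced by the edge between its ends, because
$$\sum_{j=u}^{v-1}y_{j,j+1}-y_{uv}=\sum_{j=u+1}^{v-1}\bigl(y_{uj}+y_{j,j+1}-y_{u,j+1}\bigr). \tag{7}$$
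For (a), apply (7) to the $m$ paths from $jq$ to $(j+1)q$, use $x_e+y_e=1$ on the edges between their ends, and drop the remaining chord terms. For (b), apply (7) to the paths from $jr$ to $(j+1)r$, and keep only the chords between multiples of $r$.

For (c), note that $w\ge2$, and put $\pi(jw-s)=jq-sr$. Consecutive values of $\pi$ differ by $r$ or by $q-(w-1)r>0$. Also, $\pi(0)=0$ and $\pi(t)=k+q-wr<k$. So $\pi$ is injective and preserves the cyclic order. Furthermore,
$$\pi(i+w)=\pi(i)+q\quad(0\le i\le t-w),\qquad \pi(i+t-w)=\pi(i)+k-q\quad(1\le i\le w-1).$$
Hence $\pi$ maps $F$ to distinct $q$-chords, and (7) gives $C_{k,q}\succeq S$.

For $m\ge3$, we have $4S=P+Q+2\Delta_0$. For $m=2$, we have $S'=S-\Delta_0+\psi_w$ and $S''=S-\Delta_2-\psi_{w+1}$, so $4S=R+2S'+S''+2\Delta_0$. Since $\Delta_0\succeq0$, (c) follows.

For (d), Lemma 3 shows that such a facet is induced by some $\lambda C_{k,q}+D\ge0$. Rotation by one node gives the facet-inducing inequality $\lambda C_{k,q}-D\ge0$. Both are strict in the interior of the polytope, so adding them shows $\lambda>0$. Theorem 2 shows $D\ne0$.

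The final assertions follow from Theorems 1, 2 and 4, since the pair $(k/r,q/r)$ in (b) always satisfies (i). ∎

**Remark 2.** Lemma 3 also gives the dimension of the face in (d). An alternating function has $d_{u,u+\ell}=(-1)^u\beta_\ell$ for $q<\ell\le2q$, subject to $\beta_{k-\ell}=(-1)^\ell\beta_\ell$ and $\sum_\ell\beta_\ell=0$. The first condition leaves $\frac{q-1}2$ parameters, plus one if $k/2$ is even. The second removes one parameter. So for odd $q\ge3$ and $k=3q+1$, the face of $\mathrm{CP}_k$ has dimension $\binom k2-1-2\lfloor q/4\rfloor$.

## 6 Conclusion

The chorded cycle facets of [14] are the only facets whose positive graph is a cycle, whatever chords and weights are allowed. Splitting one node and adding correction terms gives three further infinite classes. Together with known facets, these imply all chorded cycle inequalities outside the multiples of $(3w+1,w)$ with $w\ge5$ odd. For that family, it remains open to give a formula for the alternating functions in Theorem 5(d).

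## A Appendix

### A.1 Proof of Lemma 1

List the edges in their order along the path or cycle, repeating each edge once for every $K_j$ that contains it. Let $L_j$ consist of the entries whose position is congruent to $j$ modulo $s$. An edge occurs at most $s$ times, so no $L_j$ receives it twice.

For a path, the entries that belong to a subpath are consecutive. For a cycle, they are cyclically consecutive in a list of length $sN$. In both cases they are distributed among the $L_j$ as evenly as possible. ∎

### A.2 Proof of Lemma 2

If a partition joins $0$ and $t$, then $\psi=0$ and $S$ is a value of $C_{t,w}$, so both assertions hold. Suppose that it separates them. Consider the sequence
$$(z_0,\dots,z_{2m+1})=(0,\,1,\,w,\,w+1,\,\dots,\,mw,\,mw+1).$$
Every pair $\{z_i,z_{i+2}\}$ is a chord. Divide the sequence into maximal *runs* of consecutive terms that lie in one set of the partition, and let $\ell_\rho$ be the length of the run $\rho$.

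The function $S$ counts the cut edge $\{t,0\}$, one cut edge between any two consecutive runs, and $(\ell_\rho-2)_+$ chords $\{z_i,z_{i+2}\}$ inside each run. Let $\varepsilon\ge0$ be the number of all further cut cycle edges and joined chords. Since $\sum_\rho\ell_\rho=2m+2$,
$$2S=2\varepsilon+\sum_\rho|\ell_\rho-2| . \tag{8}$$
If $S=0$, all runs have length two. Then every $\Delta_j$ vanishes, and for $m=2$ we also have $\psi_w=\psi_{w+1}=0$. This proves the assertion about tightness.

We will use the following observation.

**(O)** If $1$, $w$ and $mw$ lie in one set, then $\varepsilon\ge1$. Indeed, either a cycle edge between $1$ and $w$ is cut, or the chord $\{w-1,mw\}$ is joined.

**Validity of $P\ge0$.** Put $\Delta=\sum_j\Delta_j=\sum_i(-1)^{i+1}\psi_{z_i}$, and let $\delta_\rho$ be the contribution of the run $\rho$ to this sum. Then $\delta_\rho=0$ if $\ell_\rho$ is even, and $|\delta_\rho|\le1$ if it is odd. So every term of
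$$2S\pm\Delta=2\varepsilon+\sum_\rho\bigl(|\ell_\rho-2|\pm\delta_\rho\bigr) \tag{9}$$
is nonnegative. In particular, $P=2S-\Delta\ge0$.

**Validity of $Q\ge0$.** We have $Q=2S+\Delta-2(1+\psi_1)$, and we use (9) with the plus sign. The case $\psi_1=-1$ is immediate. Otherwise, $z_0$ forms a run that contributes $2$, which settles the case $\psi_1=0$.

Let $\psi_1=1$. The run that starts at $z_1$ contributes at least $2$ unless it has length two. The same holds for the run that ends at $z_{2m+1}$. If both have length two, then (O) applies. In every case $2S+\Delta\ge4$.

**Validity of $R\ge0$.** Here $m=2$ and $R=S-\Lambda$ with $\Lambda=2\psi_w-\psi_{w+1}+\psi_{2w}-1$. By (8), $S\ge0$, and we have seen that $S=0$ implies $R=0$. Since $S$ is an integer, only $\Lambda\ge2$ remains. This means that $(\psi_w,\psi_{w+1},\psi_{2w})$ is one of
$$(1,0,1),\ (1,-1,0)\quad(\Lambda=2),\qquad (1,-1,1)\quad(\Lambda=3).$$

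In all three cases, four cycle edges are cut: $\{t,0\}$, $\{w,w+1\}$, one between $0$ and $w$, and one between $w+1$ and $2w$. In addition, the chord $\{w,2w\}$ is joined or the edge $\{2w,t\}$ is cut. Hence $S\ge2$.

In the third case there is one more contribution. If $\psi_1=-1$, the chord $\{1,w+1\}$ is joined. If $\psi_1=0$, two edges between $0$ and $w$ are cut. If $\psi_1=1$, then $\{0,1\}$ is cut and (O) supplies a further edge or chord. Hence $S\ge3$. ∎

### A.3 Proof of Lemma 3

The tight partitions used here are those used in [14]. Let an affine function with coefficients $d_e$ vanish on the face.

**Edges that are not long.** Every partition of $\mathbb Z_k$ into four intervals of size at most $q$ is tight. For $p\in[1,q-1]$, a node $v$ can be attached to either $[v-q+1,v-1]$ or $[v+1,v+p]$ within such a partition. Thus
$$\sum_{s=1}^{q-1}d_{v-s,v}=\sum_{s=1}^{p}d_{v,v+s}.$$
This gives $d_{v,v+s}=0$ for $2\le s<q$, and then $d_{v-1,v}=d_{v,v+1}$.

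Comparing the tight interval partitions with sizes $(1,q,q,q)$ and $(q+1,q,q)$ gives $d_{v,v+q}=-d_{v,v+1}$. So after subtracting a multiple of $C_{k,q}$, only long edges remain. There is no constant term, because these partitions join no long edge.

**Long edges.** For $p\in[1,q]$, take intervals of sizes $(p,q,q+1-p,q)$ starting at $i$, and merge the first with the third. By [14, Lemma 3], these are exactly the tight partitions that join a long edge. So a linear function of the long edges vanishes on the face if and only if all the numbers
$$\sigma(i,p)=\sum_{u\in[i,\,i+p-1]}\ \sum_{u'\in[i+p+q,\,i+2q]}d_{uu'}$$
vanish. For $p<q$ and $v=i+p$, cancelling terms gives
$$\sigma(i,p)-\sigma(i,p+1)+\sigma(v,1)=\sum_{s=1}^p\bigl(d_{v-s,\,v+q}+d_{v-q-s,\,v}\bigr). \tag{10}$$
For $p=q$, the right-hand side equals $\sigma(v+q,1)+\sigma(v,1)$.

If all $\sigma(i,p)$ vanish, taking differences in $p$ shows that rotation by $q$ negates every long coefficient. Since $3q\equiv-1\pmod k$, so does rotation by one. Together with $\sigma(0,1)=0$, this says that the function is alternating.

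Conversely, an alternating function has $\sigma(v,1)=0$ for all $v$. The right-hand side of (10) vanishes because $q$ is odd. By induction on $p$, all $\sigma(i,p)$ vanish.

Finally, let an alternating function have $d_{0u}=0$ for $u\in[q+2,2q-1]$. Then $d_{0,q+1}+d_{0,2q}=0$. Rotation by $2q$ maps $\{0,q+1\}$ to $\{2q,0\}$, so these two coefficients are equal and hence zero. Every long edge is a rotation of a long edge at $0$, so the function is zero. ∎
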